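# Self-Normalized Convergence Theorems for Non-Local Means with Independent Noise and Patches of Any Size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Image Denoising, Non-Local Means Filter, Marcinkiewicz Law, Self-Normalized Sums, Mixed Noise.

**Abstract:** Hu, Li and Liu showed that the Non-Local Means Filter over $n$ similar patches has error $o(n^{-1/2+\epsilon})$ almost surely, for Gaussian noise and fixed parameters. We strengthen this to a finite-sample inequality with an absolute constant. As in their theorem, patches are compared without their central pixels. The inequality holds for every image, search window, patch size and bandwidth, and for independent noise with a bounded moment of order $\alpha\in(1,2]$. For $\alpha=2$, the noise left by the filter is, with high probability, at most $C(\ln n)^{3/2}$ times a weighted quadratic norm of the noise. In expectation the factor is $C\ln n$, which is optimal when arbitrary patch shapes are allowed. Over similar patches, with bounded eighth moments and a radially non-increasing kernel, the almost sure rate $n^{-1/2}(\ln n)^{3/2}$ follows for all patch sizes and all bandwidths bounded away from zero. We also give an application to a mixture of Gaussian and impulse noises.

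## 1 INTRODUCTION

The aim of this paper is to extend the convergence theorem of (Hu et al., 2012) for the Non-Local Means Filter (NL-means) to non-Gaussian noise, to patches of any size, and to search windows that contain dissimilar patches.

We begin with the noise model. The observed gray values $v(y)$, $y\in\mathbb Z^2$, are independent random variables whose laws may vary from pixel to pixel. This covers Gaussian, Poisson and impulse noises and their mixtures. Except in Section 3, the original image is $u(y)=\mathbb Ev(y)$. For a finite image, all patches considered are assumed to lie inside it.

NL-means (Buades et al., 2005) estimates $u(i)$ by a weighted mean $v^0(i)=\sum_j\bar w_jv(j)$. Its error is
$$v^0(i)-u(i)=\sum_j\bar w_j\big(u(j)-u(i)\big)+\sum_j\bar w_j\big(v(j)-u(j)\big).\tag{1}$$
The first sum is a bias, which vanishes when only similar patches are used. If the weights were independent of the noise, the second sum would have size $\sigma(\sum_j\bar w_j^2)^{1/2}$, where $\sigma^2$ is the noise variance. This formula is used in practice, for example in (Kervrann and Boulanger, 2006). But the weights are computed from the very pixels that they average, and when the patch is as large as the search window, each weight depends on a large part of those pixels.

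This dependence has been handled in several ways. Sharpening the similarity principle of (Li et al., 2011), Theorem 2.1 of (Hu et al., 2012) states that the filter over $n$ similar patches satisfies
$$v^0(i)-u(i)=o\big(n^{-(1/2-\epsilon)}\big)\quad\text{almost surely, for all }\epsilon\in(0,\tfrac12],\tag{2}$$
for Gaussian noise and fixed parameters. The proof, given in (Hu et al., 2016), splits the sum into independent subsequences whose number depends on the patch size. For Hölder images, Jin et al. (2012) allow growing patches, but they compute the weights from one half of the pixels and average the other half. Risk bounds for images with edges appear in (Arias-Castro et al., 2012) and (Maleki et al., 2012). We know of no earlier bound of the above size, up to logarithms, that is uniform in the image, the noise law and the parameters.

We state two such bounds in Section 2 and deduce a stronger form of (2). Section 3 treats mixed noise, and Section 4 contains the proofs of the results of Section 2.

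## 2 CONVERGENCE THEOREMS FOR NON-LOCAL MEANS

Fix a pixel $i$. The *search window* is any deterministic set $\Omega\ni i$ of $n\ge2$ pixels. The *patch* is any finite set of offsets $P\subset\mathbb Z^2\setminus\{0\}$. We consider the weights $w(i,i)=1$ and
$$w(i,j)=s_j\exp\Big(-\sum_{k\in P}\rho_k\big(v(i+k),v(j+k)\big)^2\Big),\qquad j\in\Omega\setminus\{i\}.\tag{3}$$
Here $s_j\in(0,1]$ is a deterministic spatial factor, and each $\rho_k$ is a measurable pseudo-metric on $\mathbb R$. Put
$$\bar w_j=\frac{w(i,j)}{\sum_{l\in\Omega}w(i,l)},\qquad v^0(i)=\sum_{j\in\Omega}\bar w_jv(j).$$

The weights $w^0(i,j)$ of (Hu et al., 2012) correspond to a $d\times d$ square $P$ without its center and to
$$s_j=1,\qquad \rho_k(x,y)^2=\frac{a_k(x-y)^2}{2\sigma_r^2},\tag{4}$$
where $\sigma_r>0$ is the bandwidth and the kernel $a_k\ge0$ satisfies $\sum_ka_k=1$. Robust choices, such as multiples of $\min(|x-y|,c)$ for $\rho_k$, are also covered by (3).

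**Definition 2.1** (Hu et al., 2012). A pixel $j$ is *similar* to $i$ if $v(j+k)$ and $v(i+k)$ have the same law for all $k\in P\cup\{0\}$.

Let $f$ be a measurable function and put $\xi_j=f(v(j))-\mathbb Ef(v(j))$. For $f(x)=x$, the sum $\sum_j\bar w_j\xi_j$ is the noise term in (1). Throughout, $\sigma>0$, and $C$ denotes an absolute constant that may change from line to line.

Our first theorem is a self-normalized form of the Marcinkiewicz law.

**Theorem 2.1.** *Let the gray values be independent and the weights be given by (3). Let $1<\alpha\le2$, and assume that $\mathbb E|\xi_j|^\alpha\le\sigma^\alpha$ for all $j\in\Omega$. Then for every $H\ge\ln n$, with probability at least $1-e^{-H}$,*
$$\Big|\sum_{j\in\Omega}\bar w_j\xi_j\Big|\le C\,H^{3(1-1/\alpha)}\Big(\sum_{j\in\Omega}\bar w_j^{\,\alpha}\big(\sigma^\alpha+|\xi_j|^\alpha\big)\Big)^{1/\alpha}.\tag{5}$$

No similarity is assumed, and $C$ does not depend on the patch or the bandwidth. For Gaussian noise, $\max_j|\xi_j|\le C\sigma\sqrt H$ with probability at least $1-e^{-H}$. The noise term in (1) is then at most $CH^2\sigma(\sum_j\bar w_j^2)^{1/2}$.

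By a union bound, (5) holds with $H$ of order $\ln N$ simultaneously at all pixels of an $N\times N$ image and for polynomially many choices of the parameters. The parameters may therefore be selected from such a list using the data.

In practice $w(i,i)$ is often replaced by $0$ or by $\max_{j\ne i}w(i,j)$. The proof shows that, outside the same exceptional event, (5) holds for every central weight $w(i,i)\ge 0$ such that $\max_{j\in\Omega}w(i,j)\ge e^{-H}$.

The second theorem finds the best logarithmic factor in expectation.

**Theorem 2.2.** *Under the conditions of Theorem 2.1 with $\alpha=2$, let*
$$T=\Big|\sum_{j\in\Omega}\bar w_j\xi_j\Big|\Big/\Big(\sum_{j\in\Omega}\bar w_j^2(\sigma^2+\xi_j^2)\Big)^{1/2}.$$

*(i) We have $\mathbb ET\le C\ln n$.*

*(ii) If every pixel of $\Omega$ is similar to $i$, then $\mathbb ET\le C\sqrt{\ln n}$.*

*(iii) For every $n\ge3$ there is an example, with bounded noise and weights (4) on a non-square patch and window, in which $\mathbb ET\ge\frac15\ln(n-1)$.*

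Since $T\le\sqrt n$, part (iii) also shows that the exponent $3/2$ in (5) for $\alpha=2$ cannot be replaced by a number below $1$.

We now return to similar patches and let the parameters vary with $n$.

**Corollary 2.3.** *Let the gray values be independent with $\mathbb E(v(y)-u(y))^8\le\sigma^8$ for all $y$. For each $n$, use the weights (4) on a square patch, with patch size $d$, kernel $a$ and bandwidth $\sigma_r$ depending on $n$. Let $\Omega\ni i$ consist of $n$ pixels similar to $i$. Assume that the kernel is either the same for all $n$, or always a non-increasing function of the Euclidean or maximum norm on the patch. Then there is a finite random variable $\Xi$ such that, almost surely, for all large $n$,*
$$|v^0(i)-u(i)|\le C\sigma\,e^{\Xi/\sigma_r^2}\,\frac{(\ln n)^{3/2}}{\sqrt n}.$$
*In particular (2) holds whenever $\sigma_r^2\ln n\to\infty$, however fast $d$ grows.*

Theorem 2.1 of (Hu et al., 2012) follows by taking Gaussian noise and fixed parameters.

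## 3 A NON-LOCAL FILTER FOR MIXED NOISE

Since $f$ is arbitrary, Theorem 2.1 also controls the weighted distribution function
$$\hat F(z)=\sum_{j\in\Omega}\bar w_j\mathbf 1\{v(j)\le z\}.$$
No moment of the noise is needed for this.

**Corollary 3.1.** *For independent gray values and weights (3), with probability at least $1-n^{-2}$,*
$$\sup_z\Big|\hat F(z)-\sum_j\bar w_j\,\mathbb P(v(j)\le z)\Big|\le\varepsilon_n:=C(\ln n)^{3/2}\Big(\sum_j\bar w_j^2\Big)^{1/2}.$$

*Proof.* The measure $\sum_j\mathbb P(v(j)\in\cdot)$ has mass $n$. Choose at most $n^2$ points so that each open interval of their complement has mass at most $1/n$. At each chosen point $z$, apply Theorem 2.1 to $\mathbf 1_{(-\infty,z]}$ and $\mathbf 1_{(-\infty,z)}$, with $\alpha=2$, $\sigma=1$ and $H=5\ln n$. By monotonicity, the other values of $z$ add an error of at most $1/n\le(\sum_j\bar w_j^2)^{1/2}$. ∎

Suppose now that an image $u$ is corrupted by mixed noise:
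$$\mathbb P(v(j)\le z)=(1-p)\,\Phi\Big(\frac{z-u(j)}\sigma\Big)+p\,F_0(z).$$
Here $\Phi$ is the standard normal distribution function. The impulse probability $p<1$ and the impulse law $F_0$ are assumed known. In the spirit of non-local medians (Chaudhury and Singer, 2012), define
$$\hat u(i)=\inf\{z:\hat F(z)-pF_0(z)\ge(1-p)/2\}.$$

**Corollary 3.2.** *In this model, with weights (3), put*
$$\gamma=\sum_j\bar w_j\min\Big(1,\frac{|u(j)-u(i)|}{\sigma}\Big)+\frac{\varepsilon_n}{1-p}.$$
*With probability at least $1-n^{-2}$, the condition $\gamma\le1/4$ implies $|\hat u(i)-u(i)|\le3\sigma\gamma$.*

*Proof.* By Corollary 3.1, the function $(\hat F-pF_0)/(1-p)$ is uniformly within $\gamma$ of $\Phi((\cdot-u(i))/\sigma)$. It remains to note that $\Phi(3\gamma)\ge\frac12+\gamma$ for $0\le\gamma\le\frac14$. ∎

Over similar patches the first term of $\gamma$ is zero. The filter $\hat u$ differs from the filter NLMixF of (Hu et al., 2012), whose weights are not of the form (3).

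## 4 PROOFS OF THE THEOREMS

The proof of Theorem 2.1 has three parts. We pass to a sum-free set of pixels, by the averaging device of (Erdős, 1965), so that each weight becomes a product of independent factors. We divide this set into $O(H^2)$ classes with weak interactions. Within a class, we expose the few pixels that change the total weight appreciably, and we treat the others by moments.

The counting of exposed pixels is reminiscent of the switching lemma (Håstad, 1986). The normalization in (5) is of the kind used for martingales in (Bercu and Touati, 2008). The proof of Theorem 2.2 uses the resampling method of (Efron and Stein, 1981).

### 4.1 Notation and Preliminary Bounds

We may take $i=0$ and, in Sections 4.1–4.4, $\sigma=1$. Write $J=\Omega\setminus\{0\}$, $w_j=w(0,j)$ and $\alpha'=\alpha/(\alpha-1)\ge2$. Set $\rho_k=0$ for $k\notin P$. For $E\subset\Omega$ let
$$V(E)=\Big(\sum_{j\in E}w_j^\alpha(1+|\xi_j|^\alpha)\Big)^{1/\alpha}.$$
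By Hölder's inequality,
$$\sum_{j\in E}w_j|\xi_j|\le|E|^{1/\alpha'}V(E).\tag{6}$$
If $Y$ is a sum of independent variables with values in $[0,1]$, the inequality $e^x\le1+2x$ on $[0,1]$ gives
$$\mathbb Ee^Y\le e^{2\mathbb EY},\qquad\mathbb P(Y>2\mathbb EY+t)\le e^{-t}.\tag{7}$$
For $j\in J$ put
$$\psi_{jk}=1-e^{-\rho_k(v(k),v(j+k))^2},\qquad L_j=\sum_{k\in P}\mathbb E\psi_{jk},$$
so that $w_j=s_j\prod_k(1-\psi_{jk})$. Since $0\notin P$, the only factor of $w_j$ that can contain $v(j)$ is the one with $k=j$.

**Lemma 4.1.** *Let $j\in J$.*

*(a) $\mathbb Ew_j\le e^{-L_j/2}$.*

*(b) If $\mathcal G$ is generated by some of the gray values, then $Y=\sum_k\mathbb E[\psi_{jk}\mid\mathcal G]$ satisfies $\mathbb Ee^{Y/2}\le e^{L_j}$.*

*(c) There are constants $z_k$ such that the numbers $\tau_k=\mathbb E\min(1,\rho_k(v(k),z_k)^2)$ satisfy $\sum_k\tau_k\le2L_j$.*

*Proof.* Two distinct pairs $\{k,j+k\}$ and $\{k',j+k'\}$ meet only if $k'=k\pm j$. Split $P$ according to the parity of $\lfloor\langle k,j\rangle/\langle j,j\rangle\rfloor$. Within each of the two families the pairs are disjoint, so the corresponding variables are independent.

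One family has $\sum\mathbb E\psi_{jk}\ge L_j/2$, which gives (a). Applying (7) to each family and then the Cauchy–Schwarz inequality gives (b).

Finally, $\min(1,x)\le2(1-e^{-x})$ for $x\ge0$, and $v(j+k)$ is independent of $v(k)$. By Fubini's theorem, some $z_k$ satisfies $\tau_k\le2\mathbb E\psi_{jk}$. ∎

The next lemma is known. It goes back to K. Ball; see (Bourgain and Tzafriri, 1989). We include the short proof.

**Lemma 4.2.** *Let $(\pi_{jl})$ be a finite non-negative square matrix with zero diagonal and row sums at most $M>0$. For every integer $K\ge1$, the indices can be divided into at most $K$ classes so that $\sum_{l\in U}\pi_{jl}\le4M/K$ for each class $U$ and each $j\in U$.*

*Proof.* We may assume that there are at least two indices. Increase the off-diagonal entries so that they are positive and every row sums to $2M$. By the Perron–Frobenius theorem there are $\mu_j>0$ with $\sum_j\mu_j\pi_{jl}=2M\mu_l$.

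Take a partition into $K$ possibly empty classes that minimizes the sum of $\mu_j\pi_{jl}$ over pairs in a common class. Moving $j$ out of its class $U$ cannot decrease this sum. Hence
$$\sum_{l\in U}(\mu_j\pi_{jl}+\mu_l\pi_{lj})\le\frac1K\sum_l(\mu_j\pi_{jl}+\mu_l\pi_{lj})=\frac{4M\mu_j}K.\qquad∎$$

### 4.2 Weighted Sums with Product Weights

In this subsection $(X_l)_{l\in U}$ is any finite independent family, $g_{jl}\in[0,1]$ is a function of $X_l$, and $m\ge2$ is an even integer.

**Lemma 4.3.** *Let $\zeta_l$ be a function of $X_l$ with $|\zeta_l|\le1$. Assume that*
$$\sum_l\mathbb E\zeta_l^2\le m,\qquad\sum_l|\mathbb E\zeta_l|\le m,\qquad\sum_{l\ne j}\mathbb E(1-g_{jl})\le\frac1m\quad\text{for all }j.$$
*Then $\mathbb E\big(\sum_j\zeta_j\prod_{l\ne j}g_{jl}\big)^m\le(3m)^m$.*

*Proof.* Put $\beta_l=\|\zeta_l\|_2$, $\theta_{jl}=\|1-g_{jl}\|_2$ for $j\ne l$, and $\theta_{jj}=0$. Then $\sum_l\theta_{jl}^2\le1/m$, and so
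$$\sum_l\beta_l\theta_{jl}\le1\quad\text{for all }j,\qquad\sum_{j,l}\beta_j^2\theta_{jl}^2\le1.\tag{8}$$

Expand the $m$-th power as a sum over $(j_1,\dots,j_m)$. The expectation of each term is a product over $l\in U$. If $l$ does not occur among the $j_s$, its factor lies in $[0,1]$. If $l$ occurs at least twice, its factor has modulus at most $\beta_l^2$. If $l=j_s$ occurs exactly once, the inequality $1-\prod g\le\sum(1-g)$ bounds the modulus by
$$|\mathbb E\zeta_l|+\sum_{s'\ne s}\beta_l\,\theta_{j_{s'}l}.\tag{9}$$

Fix the partition of $\{1,\dots,m\}$ into blocks of equal indices. For each singleton $s$, fix also one term of (9). Call $s$ *free* if it is the first term. Otherwise call the chosen $s'$ the *parent* of $s$. Now sum over the indices of the blocks, no longer requiring them to be distinct.

A singleton that has a parent, and is not itself a parent, can be summed out at a cost of at most $1$, by (8). Repeat this as long as possible. On the remaining singletons that have parents, the parent map is a permutation without fixed points. A cycle of length $r\ge2$ contributes $\operatorname{tr}Q^r$, where $Q_{jl}=\beta_j\theta_{jl}$. By (8), $\operatorname{tr}Q^r\le\|Q\|_{HS}^r\le1$. Each free singleton and each larger block contributes at most $m$.

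After summing over the choices in (9), a partition with $b$ blocks therefore contributes at most $(2m)^b$. In a partition, each element $s$ either opens a new block or joins one of at most $s-1$ earlier blocks. The total is thus at most $\prod_{s=1}^m(2m+s-1)\le(3m)^m$. ∎

The next lemma replaces the deterministic scale of Lemma 4.3 by the realized weights.

**Lemma 4.4.** *Let $W_j=c_j\prod_{l\in U}g_{jl}$ for $j\in U$, with constants $c_j\ge0$. Let $\eta_j$ be a function of $X_j$ with $\mathbb E|\eta_j|^\alpha\le1$. Assume that*
$$\sum_{l\in U}\mathbb E(1-g_{jl})\le\frac1{24m}\quad\text{for all }j,\qquad\sum_j|\mathbb E(g_{jj}\eta_j)|^{\alpha'}\le m.$$
*Then with probability at least $1-6e^{-m}$,*
$$\Big|\sum_jW_j\eta_j\Big|\le Cm^{1/\alpha'}\Big(\sum_jW_j^\alpha(1+|\eta_j|^\alpha)\Big)^{1/\alpha}.$$

*Proof.* For a sequence $\Gamma=(l_1,\dots,l_s)$ of distinct indices, define
$$b_j^\Gamma=c_j\prod_{l\in\Gamma}g_{jl},\qquad B^\Gamma=\sum_{j\in U}(b_j^\Gamma)^\alpha,\qquad Y_l^\Gamma=\frac1{B^\Gamma}\sum_{j\in U}(b_j^\Gamma)^\alpha(1-g_{jl})\quad(l\notin\Gamma),$$
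with $Y_l^\Gamma=0$ if $B^\Gamma=0$. Given $X_\Gamma=(X_l)_{l\in\Gamma}$, the $Y_l^\Gamma$ are independent, and their means sum to at most $1/(24m)$.

Put $\delta=1/(8m)$. Call $\Gamma$ *admissible* if $Y_{l_r}^{(l_1,\dots,l_{r-1})}>\delta$ for all $r\le s$. This event depends only on $X_\Gamma$, and the empty sequence is admissible. By Markov's inequality and induction, the expected number of admissible sequences of length $s$ is at most $3^{-s}$.

Fix $\Gamma$, condition on $X_\Gamma$, and drop the superscript. Suppose that $B>0$. Put $t=(B/m)^{1/\alpha}$ and
$$\zeta_j=\frac{b_jg_{jj}\eta_j}{2t}\,\mathbf 1\{b_jg_{jj}|\eta_j|\le t\},\qquad j\notin\Gamma.$$
Each of the following statements fails with conditional probability at most $e^{-m}$:

(a) $\sum_{l\notin\Gamma}\min(Y_l,\delta)\le1/4$;

(b) at most $3m$ indices $j\notin\Gamma$ satisfy $b_jg_{jj}|\eta_j|>t$;

(c) $\big|\sum_{j\notin\Gamma}\zeta_j\prod_{l\notin\Gamma,\,l\ne j}g_{jl}\big|\le3em$.

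For (a), apply (7) to $\sum\min(Y_l/\delta,1)$, whose mean is at most $1/3$. For (b), apply (7) to the number of such indices, whose mean is at most $B/t^\alpha=m$. For (c), apply Lemma 4.3 and Markov's inequality. The lemma applies because $\sum\mathbb E\zeta_j^2\le\sum\mathbb E|\zeta_j|^\alpha\le m$ and, by Hölder's inequality,
$$\sum_j|\mathbb E\zeta_j|\le\frac1{2t}\Big(B^{1/\alpha}m^{1/\alpha'}+Bt^{1-\alpha}\Big)=m.$$

Summing over $\Gamma$, the probability that some admissible sequence violates (a), (b) or (c) is at most $3e^{-m}\sum_{s\ge0}3^{-s}\le5e^{-m}$. The probability that some admissible sequence has length $m$ is at most $3^{-m}$.

Outside these two events, choose an admissible $\Gamma$ with no admissible extension. Its length is less than $m$. If $B=0$, all the $W_j$ vanish and we are done. Otherwise $Y_l\le\delta$ for all $l\notin\Gamma$, so (a) gives $\sum Y_l\le1/4$. Since $\prod g^\alpha\ge1-2\sum(1-g)$, we obtain
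$$\sum_jW_j^\alpha\ge B\Big(1-2\sum_{l\notin\Gamma}Y_l\Big)\ge\frac B2.$$
The indices in $\Gamma$ and those in (b) number at most $4m$. They contribute at most $(4m)^{1/\alpha'}(\sum W_j^\alpha|\eta_j|^\alpha)^{1/\alpha}$. By (c), the other indices contribute at most $6em\,t=6e\,m^{1/\alpha'}B^{1/\alpha}$. The lemma follows. ∎

### 4.3 Proof of Theorem 2.1

Let $m$ be the least even integer with $m\ge10H$. We show that, with probability at least $1-e^{-H}$,
$$\Big|\sum_{j\in J}w_j\xi_j\Big|\le Cm^{3/\alpha'}V(J)+e^{-H}.\tag{10}$$
This implies (5) for any central weight with $\max_{j\in\Omega}w_j\ge e^{-H}$, because then $e^{-H}$, $w_0|\xi_0|$ and $V(J)$ are all at most $V(\Omega)$.

**Step 1: small weights and exceptional pixels.** By Markov's inequality, $e^{-m}\sum_j|\xi_j|\le e^{-H}$ except with probability $ne^{H-m}\le e^{-8H}$. The terms with $w_j\le e^{-m}$ then contribute at most $e^{-H}$ in total.

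Let $J_0=\{j\in J:L_j\le4m\}$. By Lemma 4.1(a), $w_j\le e^{-m}$ for all $j\in J\setminus J_0$, except with probability $ne^{-m}\le e^{-8H}$. We may thus assume that $J_0\ne\emptyset$. Lemma 4.1(c), applied to one element of $J_0$, gives constants $z_k$ with $\sum_k\tau_k\le8m$. Put
$$D_j=\rho_j(v(j),z_j),\qquad R_j=\rho_j(z_j,v(2j)).$$

Call $j$ *regular* if $D_j\le m^{-1/2}$. These events are independent, and $j$ is irregular with probability at most $m\tau_j$. By (7), at most $17m^2$ pixels are irregular, except with probability $e^{-m}$. Let
$$J_1=\{j\in J_0:m\tau_j\le1/(48m)\},$$
so that $|J_0\setminus J_1|\le384m^3$. By (6), the irregular pixels and those of $J_0\setminus J_1$ contribute at most $Cm^{3/\alpha'}V(J)$.

If $j$ is regular and $R_j>2\sqrt m$, then $\rho_j(v(j),v(2j))\ge\sqrt m$, and so $w_j\le e^{-m}$. It therefore remains to bound $S(J_1)$, where
$$S(A)=\sum_{j\in A}w_j\xi_j\,\mathbf 1\{j\text{ regular},\ R_j\le2\sqrt m\}.$$

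**Step 2: sum-free sets.** Let $A\subset J_1$ be deterministic and *sum-free*, that is, $j+k\notin A$ whenever $j,k\in A$ (including $j=k$). We claim that
$$\mathbb P\big(|S(A)|>Cm^{3/\alpha'}V(J)\big)\le7ne^{-m}.\tag{11}$$

Let $\mathcal G$ be generated by the gray values outside $A$, and write $\mathbb E'$ for the conditional expectation given $\mathcal G$. By Lemma 4.1(b), except with probability $ne^{-m}$,
$$\sum_k\mathbb E'\psi_{jk}\le10m\quad\text{for all }j\in A.\tag{12}$$
Condition on $\mathcal G$ and assume (12). For $j\in A$ we have $2j\notin A$. Hence $R_j$ is now fixed, and so is the set $A'=\{j\in A:R_j\le2\sqrt m\}$.

Let $j\in A'$. As $A$ is sum-free, each factor $1-\psi_{jk}$ of $w_j$ involves at most one pixel of $A$. For $l\in A\setminus\{j\}$, let $g_{jl}$ be the product of the factors that involve $v(l)$. It is a function of $v(l)$ alone, and (12) gives $\sum_{l\ne j}\mathbb E'(1-g_{jl})\le10m$.

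The factor with $k=j$ depends on $v(j)$ and needs separate treatment. Write it as $e^{-R_j^2}h_j$. If $j$ is regular, the triangle inequality gives
$$|\ln h_j|\le D_j(2R_j+D_j)\le5\sqrt m\,D_j\le5.$$
Define
$$g_{jj}=\mathbf 1\{j\text{ regular}\},\qquad W_j=\frac{g_{jj}w_j}{h_j},\qquad\eta_j=e^{-5}g_{jj}h_j\xi_j.$$
Then $W_j$ is a constant times $\prod_{l\in A}g_{jl}$, and
$$S(A)=e^5\sum_{j\in A'}W_j\eta_j,\qquad W_j\le e^5w_j,\qquad|\eta_j|\le|\xi_j|,\qquad\mathbb E'(1-g_{jj})\le\frac1{48m}.$$
Moreover $\kappa_j:=e^{-5}|g_{jj}h_j-1|\le\min(1,5\sqrt m\,D_j)$. Since $\mathbb E'\xi_j=0$ and $g_{jj}\eta_j=\eta_j$, Hölder's inequality gives
$$|\mathbb E'(g_{jj}\eta_j)|^{\alpha'}\le\mathbb E'\kappa_j^{\alpha'}\le\mathbb E'\kappa_j^2\le25m\tau_j.$$

By Lemma 4.2, we can divide $A'$ into at most $1920m^2$ classes $U$ such that
$$\sum_{l\in U\setminus\{j\}}\mathbb E'(1-g_{jl})\le\frac1{48m}\quad\text{for all }j\in U.$$
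For $j\in A'$, the numbers $25m\tau_j$ are at most $1$ and sum to at most $200m^2$. By creating at most $400m$ further classes, we can also ensure that $\sum_{j\in U}25m\tau_j\le m$ in every class. The partition depends only on $\mathcal G$.

For each class $U$, condition in addition on the gray values in $A\setminus U$, and apply Lemma 4.4. Except with probability $6e^{-m}$,
$$\Big|\sum_{j\in U}W_j\eta_j\Big|\le Cm^{1/\alpha'}V(U).$$
There are at most $\min(n,Cm^2)$ non-empty classes, and Hölder's inequality gives $\sum_UV(U)\le Cm^{2/\alpha'}V(J)$. This proves (11).

**Step 3: averaging.** For $\omega\in[0,1]^2$, let $A_\omega$ be the set of $j\in J_1$ for which the fractional part of $\langle j,\omega\rangle$ lies in $(\frac13,\frac23)$. This set is sum-free. Each $j\in J_1$ belongs to it for a set of $\omega$ of measure $1/3$, because $j\neq0$. Hence
$$S(J_1)=3\int_{[0,1]^2}S(A_\omega)\,d\omega.$$
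By (11), Fubini's theorem and Markov's inequality, the set of $\omega$ with $|S(A_\omega)|>Cm^{3/\alpha'}V(J)$ has measure at most $1/n$, except with probability $7n^2e^{-m}\le7e^{-8H}$. On that set we use the bound $|S(A_\omega)|\le nV(J)$ from (6). Thus $|S(J_1)|\le Cm^{3/\alpha'}V(J)$.

The total exceptional probability is at most $10e^{-8H}$, which is at most $e^{-H}$ because $H\ge\ln2$. This proves (10). ∎

### 4.4 Proof of Theorem 2.2

Let $\|w\|\ge1$ be the Euclidean norm of $w=(w_j)_{j\in\Omega}$, and put $q=w/\|w\|$. Then
$$T=\frac1G\Big|\sum_jq_j\xi_j\Big|,\qquad G=\Big(1+\sum_jq_j^2\xi_j^2\Big)^{1/2}\ge1.$$
A superscript $(y)$ means that $v(y)$ has been replaced by an independent copy $v'(y)$. The symbols $\mathbb E_y$ and $\operatorname{Var}_y$ refer to integration in $v(y)$ alone. Put
$$\Delta_y=\frac{\|w-w^{(y)}\|}{\max(\|w\|,\|w^{(y)}\|)},$$
so that $\|q-q^{(y)}\|\le2\Delta_y$.

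**Step 1: sensitivity of the weights.** We show that
$$\sum_y\mathbb E\Delta_y^2\le12\ln n.\tag{13}$$
Since $w$ and $w^{(y)}$ are exchangeable,
$$\mathbb E\Delta_y^2\le2\,\mathbb E\sum_{j\in J}q_j^2\big(1-w_j^{(y)}/w_j\big)_+^2.$$
All factors of $w_j$ are at most $1$. Hence $(1-w_j^{(y)}/w_j)_+$, and also its square, is at most the sum of $\psi_{jk}^{(y)}$ over those $k$ with $y\in\{k,j+k\}$. Integrating out the copies gives $\sum_y\mathbb E\Delta_y^2\le2\,\mathbb E\sum_jq_j^2Y_j$, where
$$Y_j=\sum_k\mathbb E[\psi_{jk}\mid v(k)]+\sum_k\mathbb E[\psi_{jk}\mid v(j+k)],$$
and where we set $Y_0=L_0=0$.

Each of these two sums has independent terms in $[0,1]$ and has mean $L_j$. By (7) and the Cauchy–Schwarz inequality, $\mathbb Ee^{Y_j/2}\le e^{L_j}$. Therefore $\mathbb E\max_j(Y_j-2L_j)\le2\ln n$.

The numbers $\pi_j=\mathbb Eq_j^2$ sum to $1$, and Lemma 4.1(a) gives $\pi_j\le\mathbb Ew_j\le e^{-L_j/2}$. Hence
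$$\sum_j\pi_jL_j\le2\sum_j\pi_j\ln(1/\pi_j)\le2\ln n.$$
Thus $\mathbb E\sum_jq_j^2Y_j\le6\ln n$, and (13) follows.

**Step 2: the main term.** Let $\tilde q_j=\mathbb E_jq_j$, which does not depend on $v(j)$. For $j\ne l$,
$$\mathbb E[\xi_j\xi_l\tilde q_j\tilde q_l]=\mathbb E\big[\mathbb E_l(\xi_l\tilde q_j)\,\mathbb E_j(\xi_j\tilde q_l)\big]\le\tfrac12\,\mathbb E\big[\operatorname{Var}_l\tilde q_j+\operatorname{Var}_j\tilde q_l\big].$$
By Jensen's inequality, $\mathbb E\operatorname{Var}_l\tilde q_j\le\frac12\mathbb E(q_j-q_j^{(l)})^2$. Together with (13), this gives
$$\mathbb E\Big(\sum_j\tilde q_j\xi_j\Big)^2\le1+2\sum_l\mathbb E\Delta_l^2\le1+24\ln n.$$

**Step 3: the remainder.** For $a,b>0$ we have $|a-b|/\max(a,b)=1-e^{-|\ln a-\ln b|}$, and the function $1-e^{-x}$ is increasing and subadditive on $[0,\infty)$. It follows that
$$|q_j-q_j^{(j)}|\le\max(q_j,q_j^{(j)})\,(\Delta_j+\Theta_j)+\frac1n,$$
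where
$$\Theta_j=\Big(1-e^{-|\ln w_j-\ln w_j^{(j)}|}\Big)\,\mathbf 1\{\max(w_j,w_j^{(j)})\ge1/n\}.$$
By the Cauchy–Schwarz inequality,
$$\frac1G\sum_j|\xi_j|\,|q_j-q_j^{(j)}|\le\Big(1+\sum_j\xi_j^2\big(q_j^{(j)}\big)^2\Big)^{1/2}\Big(\sum_j(\Delta_j+\Theta_j)^2\Big)^{1/2}+\frac1n\sum_j|\xi_j|.$$
As $\xi_j$ is independent of $q_j^{(j)}$, the expression in the first parentheses on the right has mean at most $2$. Also, $\tilde q_j$ is the average of $q_j^{(j)}$ over the copy $v'(j)$. Combining this with Step 2 and (13), we get
$$\mathbb ET\le C\sqrt{\ln n}+C\Big(\sum_{j\in J}\mathbb E\Theta_j^2\Big)^{1/2}.\tag{14}$$

**Step 4: proof of (i) and (ii).** If $L_j>4\ln n$ for all $j\in J$, then Lemma 4.1(a) gives $\sum_j\mathbb E\Theta_j^2\le2\sum_{j\in J}\mathbb P(w_j\ge1/n)\le2$, and both parts follow. Otherwise fix $j_0\in J$ with $L_{j_0}\le4\ln n$.

The weights $w_j$ and $w_j^{(j)}$ differ only in the factor $k=j$. The two distances $\rho_j(v(j),v(2j))$ and $\rho_j(v'(j),v(2j))$ differ by at most $D_j'=\rho_j(v(j),v'(j))$. When $\Theta_j\ne0$, the smaller of them is at most $\sqrt{\ln n}$. Hence
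$$\Theta_j\le\min\big(1,D_j'(2\sqrt{\ln n}+D_j')\big)\le C\sqrt{\ln n}\,\min(1,D_j').$$
Lemma 4.1(c) for $j_0$ and the triangle inequality give $\sum_j\mathbb E\min(1,D_j')^2\le4\sum_j\tau_j\le8L_{j_0}$. So $\sum_j\mathbb E\Theta_j^2\le C(\ln n)^2$, and (14) yields (i).

We also have $\Theta_j\le\max(\psi_{jj},\psi_{jj}^{(j)})$. If all pixels of $\Omega$ are similar to $0$, then $\mathbb E\psi_{jk}$ does not depend on $j\in J$. In that case $\sum_j\mathbb E\Theta_j^2\le2\sum_j\mathbb E\psi_{j_0j}\le2L_{j_0}$, and (14) yields (ii).

**Step 5: proof of (iii).** Let $N=n-1$ and
$$P=J=\{(s,s^2):s\in\mathbb Z,\ N<s\le2N\}.$$
This set is sum-free. By strict convexity of the parabola, $j+k=2l$ with $j,k,l\in J$ forces $j=k=l$.

Let $v(j)=\xi_j$ be independent uniform signs for $j\in J$. Let $v(2j)=\sqrt N$ for $j\in J$, and let $v=0$ elsewhere. Take $f(x)=x$, $s_j=1$, and $\rho_k(x,y)^2=\lambda(x-y)^2$ with $\lambda=(\ln N)/(4N)$. Then
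$$w_j=e^{-\lambda(N-1)-\lambda(\xi_j-\sqrt N)^2}=N^{-1/2}e^{\theta\xi_j},\qquad\theta=\frac{\ln N}{2\sqrt N}\le\frac1e.$$
Therefore $\mathbb E\sum_jw_j\xi_j=\sqrt N\sinh\theta\ge\frac12\ln N$, while $V(\Omega)^2\le1+2e^{2\theta}\le(5/2)^2$. Hence $\mathbb ET\ge\frac15\ln N$. ∎

### 4.5 Proof of Corollary 2.3

Put $\xi_y=v(y)-u(y)$ for every pixel $y$. Suppose that for each $n$ we are given coefficients $0\le c_y\le1/n$ with sum $1$. Then
$$\mathbb E\Big(\sum_yc_y(\xi_y^2-\mathbb E\xi_y^2)\Big)^4\le C\sigma^8n^{-2}.$$
By the Borel–Cantelli lemma, $\sum_yc_y\xi_y^2\le2\sigma^2$ for all large $n$, almost surely. We apply this to $c_y=\mathbf 1_\Omega(y)/n$ and to $c_y=n^{-1}\sum_{j\in\Omega}a_{y-j}$. Almost surely, for large $n$,
$$\frac1n\sum_{j\in\Omega}\xi_j^2\le2\sigma^2,\qquad\frac1n\sum_{j\in\Omega}\sum_ka_k\xi_{j+k}^2\le2\sigma^2.\tag{15}$$

Next, $\sum_ka_k\xi_k^2$ is bounded, uniformly in $n$, by a finite random variable $\Xi_0$. This is clear for a fixed kernel. A non-increasing kernel is a convex combination of uniform kernels on its level sets. Each level set fills at least half of the smallest centered punctured square that contains it. The averages of $\xi_k^2$ over such squares are almost surely bounded, by the same fourth-moment estimate.

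Similarity gives $v(k)-v(j+k)=\xi_k-\xi_{j+k}$. By Jensen's inequality and (15),
$$\sum_{j\in\Omega}w_j\ge n\exp\Big(-\frac1{2n\sigma_r^2}\sum_{j\in\Omega}\sum_ka_k(\xi_k-\xi_{j+k})^2\Big)\ge n\,e^{-(\Xi_0+2\sigma^2)/\sigma_r^2}.$$
Also $\sum_jw_j^2(\sigma^2+\xi_j^2)\le3\sigma^2n$, and the bias in (1) is zero. Theorem 2.1 with $\alpha=2$ and $H=2\ln n$, together with the Borel–Cantelli lemma, gives the result with $\Xi=\Xi_0+2\sigma^2$. ∎

## 5 CONCLUSIONS

For independent noise and weights of the form (3), computing the weights from the pixels being averaged costs only a logarithmic factor in the self-normalized noise term, whatever the image, the patch size and the bandwidth. For finite variance, the worst-case factor in expectation, over all patch and window shapes, is of order $\ln n$. Over similar patches, and under the conditions of Corollary 2.3, this extends the almost sure rate of (Hu et al., 2012) to non-Gaussian noise and to patches of unrestricted size.

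When dissimilar patches are used, the bias in (1) remains and has to be bounded from an image model. We have not determined the best exponent of $H$ in Theorem 2.1, which for $\alpha=2$ lies between $1$ and $3/2$. Nor have we determined whether the factor $\sqrt{\ln n}$ for similar patches is optimal.

## REFERENCES

Arias-Castro, E., Salmon, J., and Willett, R. (2012). Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.*, 5. arXiv:1112.4434.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 18.

Bourgain, J. and Tzafriri, L. (1989). Restricted invertibility of matrices and applications. In *Analysis at Urbana II*. Cambridge University Press.

Buades, A., Coll, B., and Morel, J.-M. (2005). A review of image denoising algorithms, with a new one. *Multiscale Model. Simul.*, 4.

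Chaudhury, K. N. and Singer, A. (2012). Non-local Euclidean medians. *IEEE Signal Process. Lett.*, 19.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.*, 9.

Erdős, P. (1965). Extremal problems in number theory. In *Proc. Sympos. Pure Math.*, VIII.

Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. In *Proc. 18th ACM STOC*.

Hu, H., Li, B., and Liu, Q. (2012). Non-local filter for removing a mixture of Gaussian and impulse noises. In *Proc. VISAPP 2012*.

Hu, H., Li, B., and Liu, Q. (2016). Removing mixture of Gaussian and impulse noise by patch-based weighted means. *J. Sci. Comput.*, 67. arXiv:1403.2482.

Jin, Q., Grama, I., and Liu, Q. (2012). Convergence theorems for the non-local means filter. arXiv:1211.6143.

Kervrann, C. and Boulanger, J. (2006). Optimal spatial adaptation for patch-based image denoising. *IEEE Trans. Image Process.*, 15.

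Li, B., Liu, Q., Xu, J., and Luo, X. (2011). A new method for removing mixed noises. *Sci. China Inf. Sci.*, 54.

Maleki, A., Narayan, M., and Baraniuk, R. G. (2012). Suboptimality of nonlocal means for images with sharp edges. *Appl. Comput. Harmon. Anal.*, 33. arXiv:1111.5867.
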